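# The widest no-action region in a regular finite fuel problem with exit time

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Ornstein–Uhlenbeck process with mean reversion rate $k\in\mathbb R$ is to be kept in a symmetric interval, under a discounted exit time criterion, by spending an amount $y$ of fuel at intensity at most $a$. We ask for which $k$ the no-action region is widest. For fixed $y$ and $a\to\infty$ we obtain an explicit limit formula for the switching line, uniform in $k$. It yields a critical amount of fuel $y_*$: for large $a$, the widest region belongs to a stable system if $y<y_*$, and to an unstable one if $y>y_*$. For fixed $a,y$ and $k\to+\infty$ the region collapses like $k^{-1/2}$, with an explicit profile independent of the interval. For fixed $a,k$ we find its exact exponential order as $y\to\infty$. In these regimes we thus prove a non-monotone dependence on $k$ of the kind observed numerically by Rokhlin and Mironenko. We also show that the monotonicity they observed for unstable systems fails in general.

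## 1. Introduction

Suppose that a noisy system has to be held near its equilibrium with a limited supply of fuel. The controller waits while the deviation is small and intervenes when it becomes large. One might expect that a stronger restoring force always allows a longer wait. We study the extent to which this is true.

Finite fuel problems go back to Bather and Chernoff [4] and to Beneš, Shepp and Witsenhausen [5]. Most of the theory concerns singular controls, for which the free boundary can often be computed: see [9, 12] for criteria involving an exit time, and [10] for recent work with discretionary stopping. Without a fuel constraint, a singular problem can be approximated by letting a bound on the control intensity tend to infinity. This is used numerically in [2], and convergence is proved for an ergodic harvesting model in [7]. For singular control of an Ornstein–Uhlenbeck process with quadratic cost, the computations in [6] show the expected widening of the no-action band as mean reversion increases.

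The closest work is that of Rokhlin and Mironenko [11], where both the fuel and the intensity of its consumption are bounded. They characterized the value function as a viscosity solution and computed switching lines for the model below. In their experiments the no-action region widened as the mean reversion rate grew from $0$ to $3.5$, and then narrowed. For unstable systems it shrank monotonically as the instability grew. We know of no theoretical treatment of either observation.

The precise setting is that of [11, Section 3]. Let $W$ be a Wiener process, and let
$$dX_t=-(kX_t+\alpha_t)\,dt+\sigma\,dW_t,\qquad dY_t=-|\alpha_t|\,dt,\qquad (X_0,Y_0)=(x,y),$$
where $\sigma>0$ and $k\in\mathbb R$. The system is *stable* if $k>0$ and *unstable* if $k<0$. A control $\alpha$, progressively measurable in the augmented filtration of $W$, is admissible if $|\alpha|\le a$ and $Y\ge0$. Let $\theta$ be the exit time of $X$ from $(-l,l)$, and let $\beta>0$. Maximizing $\mathsf E\int_0^\theta e^{-\beta t}dt$ is equivalent to finding
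$$u(x,y)=\inf_\alpha\mathsf E e^{-\beta\theta}.$$

Put $\nu=\sigma^2/2$ and $\mathcal L=\nu\partial_x^2-kx\partial_x$. Let $\phi$ solve $\mathcal L\phi=\beta\phi$, $\phi(\pm l)=1$. We use the following result [11, Theorem 1 and Section 3]: $u$ is the unique bounded viscosity solution of
$$\mathcal Lu-\beta u=\max_{|\alpha|\le a}\{\alpha u_x+|\alpha|u_y\}=a(|u_x|+u_y)^+\quad\text{in }(-l,l)\times(0,\infty)\tag{1.1}$$
that is continuous up to the boundary and satisfies $u(\pm l,y)=1$, $u(x,0)=\phi(x)$.

The *no-action region* is the set where the maximum in (1.1) is attained at $\alpha=0$. We shall see that, up to its boundary, it has the form $\{|x|<b(y)\}$, where $b(y)=b(y;k,a)$. Our question is: *for which $k$ is $b(y;k,a)$ largest?* The parameters $\beta,\sigma,l$ are arbitrary and fixed throughout.

Section 2 collects the structural facts that we need. In Section 3 we show that, for fixed $y$ and $a\to\infty$, the question reduces to maximizing
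$$\Xi(k,y)=\frac{P'(l)^+}{e^{yP(l)}-1},\qquad P=\frac{\phi'}{\phi},\tag{1.2}$$
over $k$ (Theorem 1). The maximizers decrease strictly with $y$ and change sign at a critical amount of fuel (Theorem 2). In Sections 4 and 5 the bound $a$ is fixed, and we treat the limits $k\to+\infty$ (Theorem 3) and $y\to\infty$ (Theorem 4). Together these two theorems give non-monotonicity in $k\ge0$ for every $a$, provided that $y$ is large enough.

## 2. Characterization of the no-action region

By symmetry we work with $x\in[0,l]$. The letters $c,C$ denote positive constants that do not depend on the parameters being varied.

Put $\overline{\mathcal L}=\mathcal L-a\partial_x$, and let $\overline u$ solve
$$\overline{\mathcal L}\overline u=\beta\overline u,\qquad \overline u'(0)=0,\qquad \overline u(l)=1.$$
Thus $\phi$ corresponds to the problem without fuel, and $\overline u$ to the problem with infinite fuel. The functions $P$ and $\overline P=\overline u'/\overline u$ vanish at $0$ and satisfy
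$$\nu P'=\beta+kxP-\nu P^2,\qquad \nu\overline P'=\beta+(kx+a)\overline P-\nu\overline P^2.\tag{2.1}$$
We also write
$$\gamma=\sqrt{\beta/\nu},\qquad m_0=e^{-kx^2/(2\nu)},\qquad m=m_0e^{-ax/\nu},\qquad N=m_0\phi^2,$$
$$H(z)=e^{z^2/2}\int_0^ze^{-t^2/2}\,dt.$$
For every $f\in W^{2,\infty}(0,l)$,
$$\mathcal Lf-\beta f=\nu\phi N^{-1}\bigl(N(f/\phi)'\bigr)'.\tag{2.2}$$

**Lemma 1.**

(i) *On $(0,l]$ we have $0<P<\overline P\le\gamma+(k^+l+a)/\nu$ and $\partial_kP>0$. Moreover,*
$$P+|N'/N|\le C(1+|k|),\qquad |P'|\le C(1+|k|)^2.\tag{2.3}$$

(ii) *There is $x^*\in(0,l]$ such that $P'>0$ on $[0,x^*)$ and $P'<0$ on $(x^*,l]$. If $k\ge0$, then $P'>0$ on $[0,l]$. If $k<0$, then $x^*\le\sigma/\sqrt{|k|}$.*

(iii) *Let $k\to+\infty$ and $s=\sqrt{\nu/k}$. Then $P(sz)/s\to\gamma^2H(z)$ locally uniformly in $z\ge0$, and the same holds for $\overline P$ if $a$ is fixed. For large $k$,*
$$\frac1{P(x)}\le\frac Cs\,e^{-x^2/(2s^2)}+\frac{2s^2}x,\qquad s\le x\le l.\tag{2.4}$$
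*In particular, $P\ge ck$ on $[l/2,l]$.*

*Proof.* (i) Comparison in (2.1) gives the first inequalities, and also $P\le\gamma+k^+l/\nu$. This implies (2.3), since $N'/N=2P-kx/\nu$. Differentiating (2.1) in $k$ and in $x$, we get
$$\nu(N\partial_kP)'=xNP,\qquad \nu(NP')'=kNP.\tag{2.5}$$
The first identity shows that $\partial_kP>0$.

(ii) The assertions on the sign of $P'$ follow from the second identity and $P'(0)=\gamma^2$. If $k<0$, then $m_0\ge1$, so $m_0\phi'=\gamma^2\int_0^xm_0\phi\ge\gamma^2\phi(0)x$. Hence $NP\ge\gamma^2\phi(0)^2x$ and
$$NP'\le\gamma^2\phi(0)^2\bigl(1-|k|x^2/\sigma^2\bigr).$$

(iii) The function $\Pi(z)=P(sz)/s$ solves $\Pi'=\gamma^2+z\Pi-s^2\Pi^2$, $\Pi(0)=0$. For $\overline P$ there is an extra term $as\Pi/\nu$. Since $H'=1+zH$, the convergence follows. Next, $(1/P)'\le1-x/(s^2P)$, and therefore
$$\frac1{P(x)}\le\frac{e^{1/2-x^2/(2s^2)}}{P(s)}+\int_0^xe^{(t^2-x^2)/(2s^2)}\,dt.$$
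Now use $P(s)\ge cs$ and $t^2-x^2\le-x(x-t)$. ∎

**Lemma 2.** *There is a continuous nonincreasing function $b:(0,\infty)\to[0,x^*]$ such that, with*
$$\eta(y)=P(b(y)),\qquad D(y)=\exp\Bigl(-\int_0^y\eta(t)\,dt\Bigr),$$
*the following statements hold.*

(i) *The function $u$ is positive, Lipschitz and even in $x$. The derivative $u_x$ is continuous, $u_{xx}$ is bounded, and $P\le u_x/u\le\overline P$.*

(ii) *$u(x,y)=D(y)\phi(x)$ for $0\le x\le b(y)$.*

(iii) *Almost everywhere,*
$$0\le-u_y\le\eta u,\qquad \mathcal Lu-\beta u=a\mathbf 1_{\{x>b(y)\}}(u_x+u_y).$$

(iv) *The function $u$ is $C^1$ in each of the sets $\{0\le x<b(y)\}$ and $\{b(y)<x<l\}$. The sum $u_x+u_y$ is negative in the first set and positive in the second.*

*Proof.* We discretize the fuel variable (Rothe's method) and compare consecutive layers. The comparison is an elementary form of Sturm's intersection argument, cf. [1].

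*Step 1: the scheme.* Fix $h>0$ and put $u_0=\phi$. For $n\ge1$ consider
$$\mathcal Lu_n-\beta u_n=a\Bigl(u_n'+\frac{u_n-u_{n-1}}h\Bigr)^+,\qquad u_n'(0)=0,\quad u_n(l)=1.\tag{2.6}$$
Given $u_{n-1}>0$, a $C^2$ solution is found by shooting. Indeed, by (2.2), $u_n/\phi$ is nondecreasing for every initial value $u_n(0)$. The initial value $0$ gives $u_n\equiv0$, and the initial value $\phi(0)$ gives $u_n(l)\ge1$. The resulting solution satisfies $0<u_n\le1$ and $p_n:=u_n'/u_n\ge P$.

Put $\rho_n=(u_{n-1}/u_n-1)/h$. Then $\rho_n(l)=0$ and
$$\nu p_n'=\beta+kxp_n-\nu p_n^2+a(p_n-\rho_n)^+,\qquad \rho_n'=-\frac{u_{n-1}}{hu_n}(p_n-p_{n-1}).\tag{2.7}$$

*Step 2: monotonicity.* We claim that $p_n\ge p_{n-1}$, so that $\rho_n$ is nonincreasing in $x$, and that $\eta_n:=\rho_n(0)$ is nonincreasing in $n$. We already know that $p_1\ge p_0$. Let $n\ge2$, assume that $\rho_{n-1}$ is nonincreasing, and put $d=p_n-p_{n-1}$. By (2.7),
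$$\nu d'=c_1(x)d+c_2(x)(\rho_{n-1}-\rho_n),\qquad d(0)=0,\tag{2.8}$$
where $c_1,c_2$ are bounded and $c_2\ge0$.

There is no point $x_0$ with $d(x_0)\le0$ and $\rho_n(x_0)>\rho_{n-1}(x_0)$. Otherwise, let $x_1\le l$ be the first point after $x_0$ at which $\rho_n=\rho_{n-1}$. By (2.8), $d\le0$ on $[x_0,x_1]$. Then $\rho_n-\rho_{n-1}$ is nondecreasing there, which is impossible.

Taking $x_0=0$, we get $\eta_n\le\eta_{n-1}$. Also, $\nu d'\ge c_1d$ on every component of $\{d<0\}$, and $d$ vanishes at the left end of such a component. Hence $\{d<0\}$ is empty, and the claim is proved. It follows that $0\le\rho_n\le\eta_n$ and, by comparison, $p_n\le\overline P$.

*Step 3: the switching point.* Let $b_n$ be the first zero of $Q_n=u_n(p_n-\rho_n)$. It exists because $Q_n(0)\le0<Q_n(l)$. On $[0,b_n]$ we have $p_n=P$, hence also $p_{n-1}=P$ and $\rho_n=\eta_n$. Thus $b_n$ is the first solution of $P=\eta_n$, and $b_n\le x^*$.

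Furthermore, $Q_n\ge0$ on $[b_n,l]$. For $k\ge0$ this follows from $p_n-\rho_n\ge P-\eta_n$. For $k<0$, on the set where $Q_n<0$ we have $\mathcal Lu_n=\beta u_n$, and so
$$(\mathcal L-\beta)Q_n=ku_n'-h^{-1}(\mathcal L-\beta)u_{n-1}\le0.$$
This excludes a negative minimum in $(b_n,l)$.

*Step 4: the limit.* The functions $u_n'$, $u_n''$ and $(u_n-u_{n-1})/h$ are bounded uniformly in $n$ and $h$. Extend $u_n$ evenly and interpolate linearly between the levels $y=nh$. Along a sequence $h\to0$, the interpolants and their $x$-derivatives converge locally uniformly. By Helly's theorem we may also assume that $b_{\lceil y/h\rceil}$ converges pointwise to a nonincreasing function $b$.

The limit of the interpolants is a viscosity solution of (1.1), by the argument of [3]. Indeed, let $\varphi$ be a smooth test function. At an interior local maximum of $u_n(x)-\varphi(x,nh)$, equation (2.6) gives
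$$\mathcal L\varphi-\beta u_n\ge a\Bigl(|\varphi_x|+\frac{\varphi(x,nh)-\varphi(x,nh-h)}h\Bigr)^+,$$
and the reverse inequality holds at a local minimum. The boundary values are preserved, so the limit equals $u$ by uniqueness.

Since $u_n(0)=\phi(0)\prod_{j\le n}(1+h\eta_j)^{-1}$, we obtain (i) and (ii). The indicators of $\{x>b_{\lceil y/h\rceil}\}$ converge a.e., while the second derivatives and the difference quotients converge weakly-$*$. This gives (iii), and also $Q:=u_x+u_y\ge0$ a.e. in $\{x>b(y)\}$.

*Step 5: continuity of $b$, and (iv).* Suppose that $b(y_0+)<b(y_0-)$. On the interval between these two points, $u(\cdot,y_0)=D(y_0)\phi$ by continuity. On the same interval, (i) and (iii) give
$$\mathcal Lu-\beta u\ge a\bigl(P-\eta(y_0+)\bigr)u\quad\text{for a.e. }y>y_0.$$
Letting $y\downarrow y_0$ in the sense of distributions, we get $P\le\eta(y_0+)$ there. This contradicts the strict monotonicity of $P$ on $[0,x^*]$. So $b$ is continuous.

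For $x<b(y)$, statement (iv) now follows from (ii). In the open set $\{b(y)<x<l\}$ the function $u$ solves the linear parabolic equation $au_y=\overline{\mathcal L}u-\beta u$, so it is smooth. If $k\ge0$, then $Q\ge(P-\eta)u>0$. If $k<0$, then
$$aQ_y=(\overline{\mathcal L}-\beta)Q+|k|u_x,$$
and this cannot hold at a zero of the nonnegative function $Q$. ∎

## 3. Correction with high intensity

In this section $y>0$ is fixed and $a\to\infty$. Put
$$\varepsilon=\frac\nu a,\qquad \delta=l-b(y;k,a),\qquad T=\varepsilon^{-2}e^{-\delta/\varepsilon}.$$
For a given $a$, the quantity $T$ is an increasing function of $b$. By Lemma 1, the function $\Xi(\cdot,y)$ in (1.2) is continuous, is positive for $k\ge0$, vanishes for $k<-\sigma^2/l^2$, and tends to $0$ as $k\to+\infty$. We set $\Xi(\pm\infty,y)=0$.

**Theorem 1.** *For every $y>0$,*
$$\lim_{a\to\infty}\ \sup_{k\in\mathbb R}\,|T-\Xi(k,y)|=0.$$
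*In particular, for every fixed $k$ with $P'(l)>0$, which includes all $k\ge0$,*
$$b(y;k,a)=l-\frac{\sigma^2}{2a}\log\left(\frac{4a^2}{\sigma^4}\,\frac{e^{yP(l)}-1}{P'(l)}\right)+o\Bigl(\frac1a\Bigr).\tag{3.1}$$

The formula reflects the following balance. By Lemma 2, fuel spent at the level $b$ reduces $\log u(0,\cdot)$ at the rate $P(b)$, so $P'(l)$ measures the gain from waiting a little longer. Waiting also risks an exit with the fuel unspent, and $e^{yP(l)}-1$ is the relative loss in that event.

The proof rests on an exact identity. Put $w=u/\phi-D$, $M=Ne^{-x/\varepsilon}$ and
$$K(x)=\frac1\varepsilon\int_x^l\frac{M(x)}{M(z)}\,dz=\frac1\varepsilon\int_x^le^{(z-x)/\varepsilon}\frac{N(x)}{N(z)}\,dz,\qquad \Lambda(t)=\int_{b(t)}^lK\,\bigl(P-\eta(t)\bigr)\,dx.$$

**Lemma 3.** *For a.e. $t>0$,*
$$1-D(t)=D(t)\Lambda(t)+\int_0^lK\,(Pw+w_y)(x,t)\,dx.\tag{3.2}$$
*If $P$ is increasing on $[0,l]$, then $\Lambda(t)\le e^{tP(l)}-1$ for all $t>0$.*

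*Proof.* By Lemma 2, we have $w\ge0$, $D+w\le1$, $w(l,\cdot)=1-D$, and $w=w_x=0$ for $x\le b$. For $x>b$, formula (2.2) and Lemma 2(iii) give
$$\varepsilon M^{-1}(Mw_x)_x=\frac{Pu+u_y}\phi=D(P-\eta)+Pw+w_y\ \ge\ (P-\eta)(D+w).\tag{3.3}$$
Integrating the equality twice yields (3.2). If $P$ is increasing, the inequality yields $1-D\ge D\Lambda$ for a.e. $t$, and hence for all $t$ by continuity. It remains to note that $D(t)\ge e^{-tP(l)}$. ∎

*Proof of Theorem 1.* Take any sequence of pairs $(a,k)$ along which
$$a\to\infty,\qquad k\to k_\infty\in[-\infty,\infty],\qquad T\to T_\infty\in[0,\infty].$$
It suffices to show that $T_\infty=\Xi(k_\infty,y)$. We shall use the formula
$$J:=\int_{l-\delta}^l\bigl(e^{(l-x)/\varepsilon}-1\bigr)(x-l+\delta)\,dx=\frac1T-\varepsilon^2-\varepsilon\delta-\frac{\delta^2}2.\tag{3.4}$$

(i) *The lower bound.* We may assume that $\Xi(k_\infty,y)>0$. Then $k_\infty$ is finite, and eventually $P'\ge c$ on $[0,l]$. Hence $cJ\le\Lambda(y)$, and $\Lambda(y)$ is bounded by Lemma 3. By (3.4), $\delta\to0$. Consequently,
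$$\Lambda(y)=(P'(l)+o(1))J=P'(l)/T+o(1).$$
Lemma 3 now gives $T_\infty\ge\Xi(k_\infty,y)$.

(ii) *Bounds on $k$.* For the opposite inequality we may assume that $T_\infty>0$. Write $\ell=\log(1/\varepsilon)$. Then $J$ is bounded and $\delta=O(\varepsilon\ell)$. Since $b\le x^*$, Lemma 1(ii) shows that $k$ is bounded below. Moreover,
$$yP(b(y))\le-\log D(y)=\int_{b(y)}^l\Bigl(\frac{u_x}u-P\Bigr)dx\le\delta\Bigl(\gamma+\frac{k^+l}\nu\Bigr)+\frac\delta\varepsilon.$$
For large $k$ the left side is at least $cyk$, by Lemma 1(iii). As $\delta\to0$, we conclude that $|k|=O(\ell)$.

By (2.3), it follows that $\mu:=\delta\max_{[0,l]}|P'|=O(\varepsilon\ell^3)$ and, uniformly for $x,z\in[b(y),l]$,
$$\frac{N(x)}{N(z)}\to1,\qquad \varepsilon\frac{M'(x)}{M(x)}\to-1,\qquad K(x)=(1+o(1))\bigl(e^{(l-x)/\varepsilon}-1\bigr).\tag{3.5}$$

(iii) *The remainder in (3.2).* Let $t\le y$. By (3.3) and (3.5), for a.e. such $t$ the function $\widetilde w=w(\cdot,t)-2\mu(x-b(t))$ satisfies $(M\widetilde w')'\ge0$ on $(b(t),l)$. It vanishes at $b(t)$ and is at most $1$ at $l$. Hence
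$$\widetilde w(x)\le\int_{b(t)}^x\frac{dz}{M(z)}\Big/\int_{b(t)}^l\frac{dz}{M(z)}\le Ce^{-(l-x)/\varepsilon}.$$
Since $b(t)\ge b(y)$, and $w$ is continuous, we obtain
$$0\le\int_0^lK(x)w(x,t)\,dx\le C\delta+C\mu J=O(\varepsilon\ell^3)\quad\text{for all }t\le y.$$
Fix $y_1\in(0,y)$. The kernel $K$ does not depend on $t$, and $P=O(\ell)$. Therefore the integral of the last term of (3.2) over $t\in[y_1,y]$ is $O(\varepsilon\ell^4)=o(1)$.

(iv) *The upper bound.* Let $G$ be the maximum of $(P')^+$ on $[b(y),l]$. For $t\in[y_1,y]$,
$$D(t)\le e^{-y_1\eta(y)},\qquad \Lambda(t)\le(1+o(1))GJ\le(1+o(1))G/T.$$
Averaging (3.2) over this interval, we find
$$1-e^{-y_1\eta(y)}\le(1+o(1))\,e^{-y_1\eta(y)}\,G/T+o(1).$$
If $k_\infty=+\infty$, then $\eta(y)\ge ck$ and $G\le Ck^2$, and the inequality fails. So $k_\infty$ is finite, and in the limit we get $T_\infty\le\Xi(k_\infty,y_1)$. Let $y_1\uparrow y$. ∎

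We can now answer the question of Section 1 for large $a$. Let $\mathcal K(y)$ be the set of maximizers of $\Xi(\cdot,y)$. It is nonempty and compact. Put
$$k_c=\inf\{k:P'(l)>0\}.$$
By Lemma 1(ii) and continuity, $-\sigma^2/l^2\le k_c<0$.

**Theorem 2.**

(i) *Fix $y>0$. If $b(y;k_a,a)\ge\sup_kb(y;k,a)-o(1/a)$ as $a\to\infty$, then $\operatorname{dist}(k_a,\mathcal K(y))\to0$.*

(ii) *If $y_1<y_2$, then $\max\mathcal K(y_2)<\min\mathcal K(y_1)$. In particular, $\mathcal K(y)$ is a single point for all but countably many $y$.*

(iii) *For small $y$ we have $\mathcal K(y)\subset(\beta,\infty)$. As $y\to\infty$, the set $\mathcal K(y)$ converges to $k_c$.*

(iv) *There is $y_*\in(0,\infty)$ with the following property. Fix $y\ne y_*$, and let $a$ be sufficiently large, depending on $y$.*

- *If $y<y_*$, then $\sup_{k>0}b(y;k,a)>\sup_{k\le0}b(y;k,a)$, and $b(y;\cdot,a)$ is not monotone on $[0,\infty)$.*
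- *If $y>y_*$, then $\sup_{k<0}b(y;k,a)>\sup_{k\ge0}b(y;k,a)$, and $b(y;\cdot,a)$ is not monotone on $(-\infty,0]$.*

*Proof.* (i) A change of $b$ by $o(1/a)$ multiplies $T$ by $1+o(1)$. By Theorem 1, $\Xi(k_a,y)\to\max\Xi(\cdot,y)$. The assertion follows, since $\Xi(\cdot,y)$ is continuous and vanishes at $\pm\infty$.

(ii) Write $p=P(l)$, which is strictly increasing in $k$. The function $j(t)=t/(1-e^{-t})$ is strictly increasing. We have
$$\Xi(k,y_2)=\Xi(k,y_1)\,\frac{e^{y_1p}-1}{e^{y_2p}-1}.\tag{3.6}$$
The logarithmic derivative of the last factor with respect to $p$ is $(j(y_1p)-j(y_2p))/p<0$. So this factor is strictly decreasing in $k$, and $\max\mathcal K(y_2)\le\min\mathcal K(y_1)$. Every $k\in\mathcal K(y)$ satisfies the first order condition
$$\partial_k\log P'(l)=j(yp)\,\partial_k\log p.\tag{3.7}$$
For a given $k$ it holds for at most one $y$, so the inequality is strict. The convex hulls of the sets $\mathcal K(y)$ are therefore disjoint, and only countably many of them are nondegenerate.

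(iii) The functions $A=\nu P-kx$ and $Z=xP'-P$ vanish at $0$. By (2.1),
$$A'=\beta-k-PA,\qquad \nu(NZ)'=-2NPA.$$
Thus $A$ has the sign of $\beta-k$ on $(0,l]$, and $P'(l)/P(l)-1/l$ has the sign of $k-\beta$. It follows that $y\Xi(k,y)\le1/l$ for all $k\le\beta$ and $y>0$, whereas $\lim_{y\to0}y\Xi(2\beta,y)>1/l$. This proves the first assertion.

Given $k_2>k_c$, choose $k_1<k_2$ at which $P'(l)>0$. Let $p_1<p_2$ be the corresponding values of $p$. By (3.6), with the fuel levels $1$ and $y\to\infty$,
$$\sup_{k\ge k_2}\Xi(k,y)\le Ce^{-yp_2},\qquad \Xi(k_1,y)\ge ce^{-yp_1}.$$
Hence $\mathcal K(y)\subset[k_c,k_2)$ for large $y$.

(iv) Put $y_*=\sup\{y:\max\mathcal K(y)\ge0\}$. By (iii), $0<y_*<\infty$. By (ii), $\mathcal K(y)\subset(0,\infty)$ for $y<y_*$, and $\mathcal K(y)\subset(-\infty,0)$ for $y>y_*$.

Take $k_0\in\mathcal K(y)$ and a bounded open interval $U\supset\mathcal K(y)$ with $0\notin U$. Then $\Xi(k_0,y)>\sup_{k\notin U}\Xi(k,y)$. By Theorem 1,
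$$b(y;k_0,a)>\sup_{k\notin U}b(y;k,a)\quad\text{for large }a.$$
This implies all the assertions. ∎

**Remark 1.** Theorem 1 also gives the cost of the bound on the intensity. If $P'(l)>0$, then $l-b(t)\sim\sigma^2a^{-1}\log a$ for each $t>0$. By Lemma 2(ii), monotonicity of $b$ and dominated convergence, for fixed $|x|<l$ and $y>0$,
$$u(x,y)=\phi(x)e^{-yP(l)}\Bigl(1+\bigl(\sigma^2yP'(l)+o(1)\bigr)\frac{\log a}a\Bigr).$$

**Remark 2.** The experiments in [11] use $\beta=0.1$, $\sigma=0.8$, $l=1$, $a=10$ and $y\le40$, so that $\varepsilon=0.032$. At $k=0$ we have $P=\gamma\tanh\gamma x$. For these parameters, (2.5) and (3.7) show that $\partial_k\Xi(0,y)$ changes from positive to negative at $y\approx11$. Our results are asymptotic and do not certify the value $3.5$ found there. We also do not claim that $\Xi(\cdot,y)$ has only one local maximum.

## 4. Correction of a strongly stable system

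Now $a$ is fixed and $k\to+\infty$. As before, $s=\sqrt{\nu/k}=\sigma/\sqrt{2k}$. Let $\xi$ be a standard normal variable with distribution function $\Phi$. For $t>0$ define $B(t)>0$ by
$$\int_{B(t)}^\infty\mathsf P(|\xi|>z)\,\frac{H'(z)}{H(z)}\,dz=t.\tag{4.1}$$
The integral converges at infinity and diverges at zero, so $B$ decreases from $\infty$ to $0$. Since $H'/H=z+2\Phi'/(2\Phi-1)$, the equation can be written as
$$-\log\bigl(2\Phi(B)-1\bigr)+B\Phi'(B)-(1+B^2)\bigl(1-\Phi(B)\bigr)=t.$$

**Theorem 3.** *Fix $a,y>0$, and put $B=B(\beta y/a)$. As $k\to+\infty$,*
$$b(y;k,a)\sim\frac{\sigma B}{\sqrt{2k}},\qquad \frac{u(0,y)}{\overline u(0)}-1\sim\frac{a\sqrt2}{\sigma\sqrt k}\,\mathsf E\,H(|\xi|\wedge B).$$

Neither expression depends on $l$. For the proof we compare $u$ with the infinite fuel solution. Put
$$\chi=\frac{\overline u}{\overline u(0)},\qquad \Gamma(x)=\frac{m(x)\chi^2(x)}\nu\int_x^l\frac{dz}{m(z)\chi^2(z)}.$$
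For $f\in W^{2,\infty}(0,l)$ we have
$$\nu\bigl(m\chi^2(f/\chi)'\bigr)'=-m\chi\,(\beta-\overline{\mathcal L})f.\tag{4.2}$$
If $f'(0)=0$ and $f(l)=1$, two integrations give the Green formula
$$f(0)-\overline u(0)=\int_0^l\frac\Gamma\chi\,(\beta-\overline{\mathcal L})f\,dx.\tag{4.3}$$
By Lemma 2,
$$(\beta-\overline{\mathcal L})u=ag\quad\text{a.e.},\qquad g:=\min(u_x,-u_y)\ge0.\tag{4.4}$$

**Lemma 4.** *We have $\Gamma\overline P\le1/\nu$ and $\overline u(0)\ge e^{-al/\nu}\phi(0)$. For large $k$ and all $R\ge1$,*
$$\int_{(Rs)\wedge l}^l\Gamma\,dx\le C\bigl(e^{-R^2/2}+s^2\log(1/s)\bigr).\tag{4.5}$$
*Locally uniformly in $z\ge0$, we have $\chi(sz)=1+O(s^2)$ and $s\Gamma(sz)\to2\Phi'(z)/\beta$.*

*Proof.* Since $(m\chi')'=\gamma^2m\chi$, we have $(m\chi\chi')'\ge m\chi'^2$. Equivalently,
$$-\Bigl(\frac1{m\chi\chi'}\Bigr)'\ge\frac1{m\chi^2}.$$
Integration over $[x,l]$ gives $\Gamma\le1/(\nu\overline P)$. Together with $\overline P\ge P$ and (2.4), this implies (4.5).

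The function $\widetilde\chi=\chi e^{-ax/\nu}$ satisfies
$$\widetilde\chi'\le\gamma^2m_0^{-1}\int_0^xm_0\widetilde\chi,\qquad \widetilde\chi(0)=1,$$
while $\phi/\phi(0)$ satisfies the corresponding equality. By Gronwall's inequality, $\widetilde\chi\le\phi/\phi(0)$. At $x=l$ this is the stated bound on $\overline u(0)$.

The estimate for $\chi(sz)$ follows from Lemma 1(iii). The definition of $\Gamma$ then gives
$$s\Gamma(sz)=\bigl(e^{-z^2/2}+o(1)\bigr)\bigl(s\Gamma(0)+O(s^2)\bigr).$$
Also, $\overline u(0)\le\exp(-\int_0^lP\,dx)\to0$. So (4.3) with $f\equiv1$ shows that $\beta\int_0^l\Gamma/\chi\,dx\to1$. In view of (4.5), this forces $s\Gamma(0)\to\sqrt{2/\pi}/\beta$. ∎

*Proof of Theorem 3.* We now regard $y$ as a variable and put
$$\Omega_k(y)=\frac1s\Bigl(1-\frac{\overline u(0)}{u(0,y)}\Bigr),\qquad \zeta_k(y)=\frac{\eta(y)}s.$$
By Lemmas 2 and 4,
$$\Omega_k'=-(1-s\Omega_k)\zeta_k,\qquad e^{-al/\nu}\le1-s\Omega_k\le1.\tag{4.6}$$
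Lemma 2 also gives $1\le u(x,y)/u(0,y)\le\chi(x)$ and $g/u\le\min(\overline P,\eta)$. Hence (4.3) and (4.4) imply, for a.e. $y$ and any $R\le l/s$,
$$\frac as\int_0^{Rs}\frac\Gamma\chi\,\frac gu\,dx\ \le\ \Omega_k\ \le\ a\int_0^l\Gamma\,\min(\overline P/s,\zeta_k)\,dx.\tag{4.7}$$
The second inequality holds for all $y>0$ by continuity.

(i) *Compactness.* Split the last integral at the point $((1+\sqrt{\zeta_k})s)\wedge l$. By Lemma 4,
$$\Omega_k\le C\bigl(1+\sqrt{\zeta_k}+s\zeta_k\bigr).$$
Since $\Omega_k\le1/s$, this implies $\Omega_k^2\le C(1+\zeta_k)$. By (4.6), $\Omega_k'\le1-c\Omega_k^2$. Thus $\Omega_k(y)\le C(1+1/y)$, whatever the initial value. As $\zeta_k$ is nonincreasing, (4.6) also gives $\zeta_k(y)\le C\Omega_k(y/2)/y$.

Therefore every sequence $k\to\infty$ has a subsequence along which $\Omega_k\to\Omega$ locally uniformly on $(0,\infty)$ and $\zeta_k\to\zeta$ pointwise. The function $\zeta$ is nonincreasing, and $\Omega'=-\zeta$ a.e.

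(ii) *The initial condition.* If $b(y)\ge Rs$, then $g/u=P$ on $[0,Rs)$. The left side of (4.7) then equals
$$\frac as\int_0^{Rs}\frac{\Gamma P}\chi\,dx\ \longrightarrow\ \frac a\nu\int_0^R\bigl(2\Phi(z)-1\bigr)\,dz.$$
The limit tends to infinity with $R$. By (4.3) with $f=\phi$, the same integral is a lower bound for $\Omega_k(0)$.

So, for every $A>0$, there is $R$ such that for large $k$ we have $\Omega_k(0)>A$, and $b(y)<Rs$ for a.e. $y$ with $\Omega_k(y)\le A$. By Lemma 1(iii), $\zeta_k(y)\le C_A$ for these $y$. Now (4.6) gives $\Omega_k(y)\ge A-C_Ay$. It follows that $\Omega(0+)=\infty$.

(iii) *The limit equation.* Define
$$F(t)=\frac a\beta\,\mathsf E\min\bigl(\gamma^2H(|\xi|),t\bigr).$$
Since $\mathsf EH(|\xi|)=\infty$, this is an increasing homeomorphism of $[0,\infty)$. The upper bound in (4.7) and Lemmas 1 and 4 give $\Omega\le F(\zeta)$.

For the lower bound put $\omega=\log\bigl(u/(D\phi)\bigr)$. By Lemma 2,
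$$g/u=\min(P,\eta)-\omega_y,\qquad 0\le\omega\le\log\chi.$$
Integrate the first inequality of (4.7) over $[y_1,y_2]\subset(0,\infty)$. For fixed $R$, the contribution of $\omega_y$ is in absolute value at most
$$\frac as\int_0^{Rs}\Gamma\log\chi\,dx=O(s).$$
Letting $k\to\infty$ and then $R\to\infty$, we get $\int_{y_1}^{y_2}\Omega\,dy\ge\int_{y_1}^{y_2}F(\zeta)\,dy$. Thus $\Omega=F(\zeta)$ a.e. The equality holds everywhere, because $\Omega$ is continuous and $\zeta$ is monotone.

(iv) *Integration.* We have shown that $\Omega'=-F^{-1}(\Omega)$ and $\Omega(0+)=\infty$. As long as $\zeta>0$, separation of variables gives
$$y=\int_{\zeta(y)}^\infty\frac{F'(t)}t\,dt,\qquad F'(t)=\frac a\beta\,\mathsf P\bigl(\gamma^2H(|\xi|)>t\bigr).$$
The integral diverges at zero, so $\zeta$ never vanishes. The substitution $t=\gamma^2H(z)$ and (4.1) give $\zeta(y)=\gamma^2H(B(\beta y/a))$. In particular, the limit does not depend on the subsequence.

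Since $P(b)/s=\zeta_k$ and $P$ is increasing, Lemma 1(iii) yields $b/s\to B$. Finally,
$$\Omega_k\to F(\zeta)=\frac a\nu\,\mathsf EH(|\xi|\wedge B),$$
which is the second assertion. ∎

**Remark 3.** The limit equation $\Omega=F(-\Omega')$ has the form of the Bellman equation of a deterministic exhaustible resource problem, as in Hotelling [8]. The noise enters it only through the stationary law of the uncontrolled system.

## 5. Correction with a large amount of fuel

Finally, fix $a$ and $k$, and let $y\to\infty$. Let $\lambda=\lambda(k,a)>0$ be the principal eigenvalue of the Sturm–Liouville problem
$$\overline{\mathcal L}\psi=-\lambda\psi,\qquad \psi'(0)=\psi(l)=0,\qquad \psi>0\text{ on }[0,l).$$
We write $f_1\asymp f_2$ if $cf_2\le f_1\le Cf_2$.

**Theorem 4.** *For every $a>0$ and $k\in\mathbb R$,*
$$b(y;k,a)\asymp e^{-(\beta+\lambda(k,a))y/a}\qquad\text{as }y\to\infty.$$
*If $k_1<k_2$, then $b(y;k_1,a)<b(y;k_2,a)$ for all sufficiently large $y$. For every $a>0$ and all sufficiently large $y$, the function $b(y;\cdot,a)$ is not monotone on $[0,\infty)$.*

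*Proof.* Put $\kappa=(\beta+\lambda)/a$ and
$$q(y)=\log\frac{u(0,y)}{\overline u(0)},\qquad I(y)=\int_0^l(u-\overline u)\,\psi m\,dx.$$
The function $u/\overline u-1$ is nonincreasing in $x$ and vanishes at $l$. By (4.2) and (4.4), it is concave as a function of $\int_0^x(m\chi^2)^{-1}dz$. Hence $I\asymp e^q-1\asymp q$. Also $b\asymp\eta$, because $P(x)\asymp x$ on $[0,l]$.

Multiply the equation $(\beta-\overline{\mathcal L})(u-\overline u)=ag$ by $\psi m$ and integrate by parts. Since $g=-u_y-(\eta-P)u\mathbf 1_{\{x<b\}}$, we get, for a.e. $y$,
$$I'=-\kappa I-r,\qquad 0\le r:=\int_0^{b}(\eta-P)\,u\psi m\,dx\le C\eta^2.\tag{5.1}$$
Thus $I$ and $q$ decay exponentially. It follows that $q(y)=\int_y^\infty\eta\,dt$ and $\eta\to0$.

Put $S(y)=\int_y^\infty I\,dt$. Integrating (5.1) and using the monotonicity of $\eta$, we obtain
$$0\le I-\kappa S\le C\eta q\le C_1\eta I.$$
Since $q(0)>0$ and $\eta$ is continuous, there is $y_1$ with $0<C_1\eta(y_1)\le1/2$. Then $S(y_1)>0$, and
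$$\kappa S\le-S'\le\kappa(1+2C_1\eta)S\qquad\text{for }y\ge y_1.$$
As $\eta$ is integrable, $S\asymp e^{-\kappa y}$. Hence $q\asymp I\asymp e^{-\kappa y}$. For $A>0$,
$$\frac{q(y)-q(y+A)}A\le\eta(y)\le q(y-1).$$
Choosing $A$ large and fixed, we get $\eta\asymp e^{-\kappa y}$. This proves the first assertion.

For the second, it suffices to show that $\lambda$ is strictly decreasing in $k$. Let the indices $1,2$ refer to $k_1<k_2$. From $\nu(m_1\psi_1')'=-\lambda_1m_1\psi_1$ we get $\psi_1'<0$ on $(0,l]$. Therefore
$$\overline{\mathcal L}_2\psi_1=-\lambda_1\psi_1-(k_2-k_1)x\psi_1'>-\lambda_1\psi_1\quad\text{on }(0,l].$$
Integration against $\psi_2m_2$ gives $\lambda_2<\lambda_1$.

In particular, $0<b(y;0,a)<b(y;1,a)$ for large $y$. On the other hand, $b(y;k,a)\to0$ as $k\to+\infty$ by Theorem 3. This proves the last assertion. ∎

**Remark 4.** The limits $a\to\infty$ and $y\to\infty$ do not commute. For example, the proof of Theorem 2 shows that $\Xi(\beta,y)>\Xi(0,y)$ for small $y$, and that the reverse inequality holds for large $y$. Fix one level of each kind and take $a$ large. By Theorems 1 and 4, the difference $b(y;\beta,a)-b(y;0,a)$ is positive at the first level, negative at the second, and positive again for all sufficiently large $y$. So, for large $a$, the switching lines for $k=0$ and $k=\beta$ cross at least twice.
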